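\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry,times,natbib,hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cY}{\mathcal{Y}}

\title{The Cost of Dropping Transition Perturbation\\ in Policy Gradient for Dynamic Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The policy gradient of a dynamic coherent risk weights states by their occupancy under perturbed transitions. A surrogate gradient that omits the perturbation is known to reach the optimal policy asymptotically. We show that the omission can cost exponential time, for every law-invariant coherent risk measure other than the mean. On all two-action renewal problems, such as asset selling, the perturbed softmax gradient converges in polynomial time. On the same class, the surrogate needs $\exp(\Omega(H/\log H))$ iterations, where $H=1/(1-\gamma)$. This holds with exact values and for all bounded state weights that are on-policy or chosen without seeing the rewards. We then determine how the running time depends on the risk measure. On two-action problems, the worst-case iteration complexity of the surrogate is $\epsilon^{-\Theta(1+hH)}$, where $h$ is the squared Hellinger radius of the risk envelope. We also find exactly when the risk-neutral exponent survives, and show that clipping the logits restores polynomial time without perturbation.
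\end{abstract}

\section{Introduction}
Risk-averse reinforcement learning (RL) replaces the expected return by a criterion that penalizes bad outcomes. Dynamic risk does so one transition at a time, and thereby keeps a Bellman equation and Markovian optimal policies~\citep{ruszczynski2010}. Its policy gradient is harder to sample than the risk-neutral one, because states must be drawn from transitions that are perturbed by the worst density in the risk envelope~\citep{tamar2015,zhang2024}. \citet{luo2026} proposed to skip this step. Their surrogate gradient combines risk-averse action values with an arbitrary state distribution, and they proved that a softmax policy following it converges to the optimum. Their model-free actor-critic for dynamic expectile and conditional value-at-risk (CVaR) rests on this result.

The guarantee is asymptotic, which leaves two questions open. 1) Is anything lost by dropping the perturbation? The two gradients differ only by a nonnegative weight at each state, and both improve the policy monotonically. 2) How does the running time depend on the risk measure? \citet{luo2026} report worse performance at strong risk levels in their non-tabular experiments, and suggest that risk aversion may slow policy improvement.

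We answer both questions, for all law-invariant coherent risk measures. First, we prove an exponential separation. The perturbed gradient solves every two-action renewal problem in polynomial time. Unless the risk measure is the mean, the surrogate needs exponential time on this class, and no bounded schedule of state distributions and learning rates fixed in advance avoids this. Next, we identify the quantity that governs the slowdown. The exponent of the iteration complexity is, up to universal constants, $1+h/(1-\gamma)$, where $1/h$ is of the order of the number of samples needed to tell a perturbed transition from a nominal one. Finally, the proof locates the cause in preferences that accumulate at states whose turn has not yet come, and bounding the logits removes it.

\section{Preliminary}
\subsection{Risk Measures and Their Envelopes}
Random variables carry a tilde and live on an atomless standard probability space. Throughout, $\rho$ is a law-invariant coherent risk measure on bounded returns. That is, it is concave, monotone, translation invariant and positively homogeneous~\citep{artzner1999}, and it depends only on the distribution of its argument. Its \emph{risk envelope} $\cU$ is the set of all densities $\xi$ with $\E[\xi\tilde x]\ge\rho(\tilde x)$ for every bounded $\tilde x$. We use two standard facts~\citep{jouini2006,follmer2016}:
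\begin{equation}\label{eq:dual}
\rho(\tilde x)=\inf_{\xi\in\cU}\E[\xi\tilde x],\qquad 1\in\cU .
\end{equation}
Write $\bar\rho(\tilde x):=-\rho(-\tilde x)=\sup_{\xi\in\cU}\E[\xi\tilde x]$. We measure the envelope by its \emph{squared Hellinger radius} and by its largest density:
\[
h:=\sup_{\xi\in\cU}\big(1-\E\sqrt\xi\big)=\sup_{\xi\in\cU}\tfrac12\E\big[(\sqrt\xi-1)^2\big]\in[0,1],
\qquad
\kappa:=\sup_{\xi\in\cU}\|\xi\|_\infty\in[1,\infty].
\]
Note that $h=0$ if and only if $\rho=\E$.

\subsection{Dynamic Risk and Policy Updates}
Consider a Markov decision process (MDP) with finitely many states, a finite action set $\cA$, rewards in $[0,1]$, initial state $s_0$ and discount factor $\gamma\in(0,1)$. Let $H:=1/(1-\gamma)$. Some states may be \emph{passive}, meaning that they have a single action, which can be duplicated without changing anything below. The other states are \emph{decision states}. We use the objective of \citet{luo2026}, scaled so that all values lie in $[0,1]$. Thus $Q^\pi$ is the fixed point of the monotone $\gamma$-contraction
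\[
\mathcal T^\pi Q(s,a)=\rho\Big((1-\gamma)\tilde r(s,a)+\gamma\sum_{a'}\pi(a'|\tilde s')Q(\tilde s',a')\Big),
\]
and $V^\pi(s)=\sum_a\pi(a|s)Q^\pi(s,a)$. The optimal values are $Q^*$ and $V^*$, and $\pi^*$ is an optimal deterministic policy. Because of the scaling, every error below is a fraction of the whole range of values.

Policies are softmax, $\pi_t(a|s)\propto\exp\theta_t(s,a)$, and start from $\theta_0=0$. Values are exact. Write
\[
Q_t=Q^{\pi_t},\quad V_t=V^{\pi_t},\quad A_t(s,a)=Q_t(s,a)-V_t(s),\quad e_t=V^*-V_t,\quad E_t=\|e_t\|_\infty .
\]
Both gradients are instances of the \emph{plain update} with weights $\eta_t(s)\ge0$,
\begin{equation}\label{eq:plain}
\theta_{t+1}(s,a)=\theta_t(s,a)+\eta_t(s)\,\pi_t(a|s)A_t(s,a).
\end{equation}

\textbf{Perturbed gradient.} At every $(s,a)$, reweight the law of $(\tilde r,\tilde s')$ by a density that attains the infimum in Eq.~\ref{eq:dual} for $(1-\gamma)\tilde r+\gamma V_t(\tilde s')$. Any minimizer may be used. The gradient formula presupposes that one exists, which is the case when rewards take finitely many values. Let $D_t^\pi(s)=\sum_k\gamma^k\Pr[\tilde s_k=s]$ be the occupancy of $\pi$ from $s_0$ under these perturbed transitions. The policy gradient~\citep{zhang2024,luo2026}, with learning rate $(1-\gamma)^2$ on the unscaled objective, is Eq.~\ref{eq:plain} with
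\begin{equation}\label{eq:perturbed}
\eta_t(s)=D_t^{\pi_t}(s)/H\in[0,1].
\end{equation}

\textbf{Surrogate gradient.} With state distribution $d$ and learning rate $\eta$ on unscaled values, the update of \citet{luo2026} is Eq.~\ref{eq:plain} with $\eta_t(s)=\eta Hd(s)$. They prove that $E_t\to0$ if $d>0$ and $\eta H\le1/5$.

Our analysis also covers the \emph{natural update}~\citep{kakade2001}, which needs no perturbation either:
\begin{equation}\label{eq:natural}
\theta_{t+1}(s,a)=\theta_t(s,a)+\eta_t(s)A_t(s,a).
\end{equation}

\section{Analysis}
We first compare the two gradients, then determine the complexity of the surrogate for a given risk measure, and finally repair it. The constant $c_0:=1/6000$ below is not optimized.

\subsection{Perturbed versus Surrogate Gradient}
We start with two lemmas. The first is the monotonicity of \citet{luo2026}, without a restriction on the learning rate. The second says that each state has small regret, and that it cannot abandon an action before that action's accumulated lead has been worked off.

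\begin{lemma}\label{lem:mono}
Suppose $(\theta_{t+1}(s,a)-\theta_t(s,a))A_t(s,a)\ge0$ for all $(s,a)$. Then $I_t(s):=\sum_a\pi_{t+1}(a|s)A_t(s,a)$ is nonnegative, $Q_{t+1}\ge Q_t$, and $V_{t+1}\ge V_t+I_t$.
\end{lemma}

\begin{lemma}\label{lem:local}
Consider the plain update with two actions, or the natural update. Fix $(s,a)$.

(a) If all weights are at most $1$, then $\sum_{t<T}\eta_t(s)A_t(s,a)\le4\log(2|\cA|T)$ for all $T\ge1$.

(b) Let $\cA=\{a,a'\}$, and define the \emph{lead} of $a$ by $\ell_t=\sum_{i<t}\eta_i(s)\big(Q_i(s,a)-Q_i(s,a')\big)$. For arbitrary weights, if $\ell_i\ge0$ for all $i\le t$, then $\pi_t(a|s)\ge1/2$.
\end{lemma}

Call a two-action MDP a \emph{renewal problem} if every transition out of a decision state goes to $s_0$ or to a passive absorbing state. Asset selling and job search have this form. An arbitrary Markov chain produces an offer, and the agent accepts it or starts again.

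\begin{theorem}\label{thm:perturbed}
For every $\rho$ and every renewal problem with $N$ decision states, the perturbed gradient satisfies
\[
V^*(s_0)-V_T(s_0)\le\frac{4NH^2\log(4T)}{T}\qquad\text{for all }T\ge1 .
\]
\end{theorem}

For the lower bound, we fix the transitions and draw the reward function at random, once, before learning starts. Call the weights \emph{oblivious} if, on the decision states, one of the following holds.
\begin{enumerate}
\item[1)] The whole array $(\eta_t(s))_{t,s}$, which may be random, is independent of the reward function.
\item[2)] $\eta_t(s)=c_t\,d(s)$, where $d$ is independent of the reward function and the scalars $c_t\ge0$ may depend on anything.
\end{enumerate}
Case 1) covers all preset schedules, including sweeps and sampled minibatches of states. Case 2) covers a fixed $d$ with any adaptive learning rate. In a renewal problem it also covers the unperturbed on-policy occupancy, and any mixture of past occupancies (see Eq.~\ref{eq:product}).

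\begin{theorem}\label{thm:separation}
Let $\rho\ne\E$. For all sufficiently large $H$, there is a renewal problem with $H^{O_\rho(1)}$ states, $\lceil H\rceil^3$ decision states, fixed transitions and a random reward function, with the following property. Run the plain or the natural update with any oblivious weights in $[0,\bar\eta]$. With probability at least $1-He^{-H}$,
\[
V^*(s_0)-V_t(s_0)\ge\frac12\qquad\text{for all }t<\frac1{\bar\eta}\exp\Big(\frac{c_0\,hH}{\log H}\Big).
\]
\end{theorem}

The proofs are in Appendices~\ref{app:lemmas}--\ref{app:separation}. On this problem, the perturbed gradient reaches error $\epsilon$ in $\tilde O(H^5/\epsilon)$ iterations for every reward function. Replacing the perturbed occupancy in Eq.~\ref{eq:perturbed} by the nominal one, and changing nothing else, makes the running time exponential.

The idea is the following. The agent should reject every offer. Its risk-averse value of starting again, however, is close to the worst offer that it still tends to accept. Better offers therefore look acceptable, and an update at such an offer builds a lead for the wrong action. When that offer in turn becomes the worst one, undoing the lead takes as much weight as it has received so far. The total weight thus doubles from one offer level to the next. The perturbation prevents this by moving the weight to the offers that currently determine the risk.

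\subsection{Iteration Complexity for a Given Risk Measure}
We now allow general MDPs and take the weights constant in time, as in \citet{luo2026}. Fix one of the two updates and a weight $\eta_t(s)\equiv\eta_0\in(0,1]$. This favors the surrogate, since it removes the slowdown caused by normalizing $d$. Let $T(\epsilon)$ be the supremum, over all two-action MDPs with discount factor $\gamma$, of the first $t$ with $E_t\le\epsilon$. Define the \emph{complexity exponent}
\[
\nu(\rho,\gamma):=\limsup_{\epsilon\to0}\frac{\log T(\epsilon)}{\log(1/\epsilon)} .
\]

\begin{theorem}\label{thm:hellinger}
For both updates, every $\rho$ and every $\gamma$,
\[
\max\{1,\;c_0hH\}\;\le\;\nu(\rho,\gamma)\;\le\;4+48\,hH .
\]
More precisely, let $\eta_t(s)=\eta(s)$.

(a) Suppose $\eta(s)\in[\underline\eta,1]$ with $\underline\eta>0$. Let $q=2+24hH$ and $R_T=4\log(2|\cA|T)/\underline\eta$. The plain update with two actions, and the natural update with any number of actions, satisfy
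\[
E_T\le\big(2qHR_T/\sqrt T\big)^{1/q}\qquad\text{for all }T\ge1 .
\]

(b) Let $\rho\ne\E$, $\gamma\ge1/2$ and $0<\epsilon\le1/4$. There is a two-action MDP with $O_\rho(H\log(1/\epsilon))$ states on which, for both updates and all weights $\eta(s)\ge0$,
\[
E_t>\epsilon\qquad\text{for all }t\le\tfrac12(2\epsilon)^{-c_0hH}.
\]
\end{theorem}

The boundary of the risk-neutral regime can be located exactly.

\begin{theorem}\label{thm:threshold}
For both updates, $\nu(\rho,\gamma)=1$ if and only if $\gamma\kappa\le1$. If $\gamma\kappa<1$, then under the conditions of Theorem~\ref{thm:hellinger}(a), $E_T\le R_T/((1-\gamma\kappa)T)$.
\end{theorem}

In particular, for $\rho=\E$ the surrogate has error at most $HR_T/T$ on every two-action MDP. The exponential running times above are therefore caused by risk aversion.

The proofs are in Appendices~\ref{app:hellinger} and~\ref{app:threshold}. A risk-neutral analysis sums the errors over time and passes this sum through a fixed transition kernel. That fails here, because the worst-case kernel changes with $t$. We instead sum the $q$-th powers of the errors. The regret bound survives this because the errors are monotone, and any perturbed kernel can then be replaced by the nominal one at a cost of order $h$. For the lower bound, $O(1/h)$ consecutive transitions implement a test of whether they have been perturbed. The outcome of the test steers a walk on a line of stopping states. About $hH$ tests fit into one horizon, and every four states on the line multiply the running time by a constant factor.

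\subsection{A Clipped Surrogate Gradient}
Both lower bounds use leads that grow without bound, which suggests clipping the logits:
\begin{equation}\label{eq:clip}
\theta_{t+1}(s,a)=\mathrm{clip}_{[-B,B]}\big(\theta_t(s,a)+\eta(s)\pi_t(a|s)A_t(s,a)\big).
\end{equation}

\begin{proposition}\label{prop:clip}
Let $\epsilon\in(0,1)$, $\eta(s)\in[\underline\eta,1]$ and $B=\frac12\log(42|\cA|^2H/\epsilon)$. For every $\rho$ and every MDP, Eq.~\ref{eq:clip} achieves $E_t\le\epsilon$ after $O\big(|\cA|^6H^4\log(2/\epsilon)/(\underline\eta\epsilon^3)\big)$ iterations.
\end{proposition}

The proof is in Appendix~\ref{app:clip}. This update uses the same information as the surrogate gradient.

\subsection{Related Work}
The closest work is \citet{luo2026}. The risk-neutral version of their update was studied by \citet{laroche2021}, who proved monotonicity for arbitrary weights, convergence when the total weight at each state is infinite, and an asymptotic rate. \citet{agarwal2021} proved the dimension-free $O(1/T)$ rate of the risk-neutral natural update.

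Dynamic coherent risk corresponds to a rectangular robust MDP. For the perturbed gradient, \citet{zhang2024} give a rate under direct parameterization. \citet{wang2024} treat softmax policies through the analysis of \citet{mei2020}, whose constant depends on the trajectory. Theorem~\ref{thm:perturbed} covers fewer problems but has no such constant. \citet{lilanzhao2022} prove linear convergence of robust mirror descent with increasing step sizes. Their constant-step results require a Euclidean divergence or a relatively strongly convex uncertainty set. \citet{zhou2023} obtain a constant-step rate for two special families of uncertainty sets. The condition $\gamma\kappa<1$ is the one used by \citet{tamar2014} to make a projected robust Bellman operator contract. We know of no earlier separation between the perturbed and unperturbed gradients, and of no earlier characterization of the complexity for each risk measure.

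\citet{li2023} showed that the exact risk-neutral softmax gradient can take exponential time with three actions. We work with two actions so that the effect of risk is isolated from theirs. In their setting the natural update is the fast one, and Theorems~\ref{thm:perturbed} and~\ref{thm:separation} show that risk aversion can reverse this order. Delays that compound from stage to stage appear in their construction. Delays caused by accumulated leads appear in the lower bounds of \citet{anagnostides2026} for follow-the-regularized-leader in potential games. Lemma~\ref{lem:local} uses the idea of reading a reparameterized gradient step as mirror descent~\citep{amid2020}.

\section{Expectile and CVaR}
The envelope of $\mathrm{CVaR}_\alpha$ consists of the densities with $\xi\le1/\alpha$. Then $\sqrt\xi\ge\sqrt\alpha\,\xi$, with equality when $\xi\in\{0,1/\alpha\}$, so $h=1-\sqrt\alpha$.

For $\alpha\le1/2$, let $k=(1-\alpha)/\alpha$. The envelope of the $\alpha$-expectile consists of the densities with $\operatorname{ess\,sup}\xi\le k\operatorname{ess\,inf}\xi$~\citep{bellini2014}. If $\sqrt\xi\in[x,x\sqrt k]$, taking the expectation of $(\sqrt\xi-x)(x\sqrt k-\sqrt\xi)\ge0$ gives
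\[
\E\sqrt\xi\ge\frac{1+x^2\sqrt k}{x(1+\sqrt k)}\ge\frac{2k^{1/4}}{1+\sqrt k},
\]
with equality for the density taking the two values $k^{\pm1/2}$. So $h=(k^{1/4}-1)^2/(1+\sqrt k)$, which is within universal constant factors of $(1-2\alpha)^2$. Table~\ref{tab:main} lists the consequences of Theorems~\ref{thm:hellinger} and~\ref{thm:threshold}.

\begin{table}[h]
\centering
\caption{Worst-case behavior of the surrogate gradient on two-action MDPs.}
\label{tab:main}
\begin{tabular}{lccc}
\toprule
Risk measure & Exponent $\nu$ & $\nu=1$ iff & $T(1/4)$ is polynomial in $H$ iff\\
\midrule
Expectile & $\Theta\big(1+(1-2\alpha)^2H\big)$ & $\alpha\ge\gamma/(1+\gamma)$ & $1-2\alpha=O\big(\sqrt{\log H/H}\big)$\\
CVaR & $\Theta\big(1+(1-\alpha)H\big)$ & $\alpha\ge\gamma$ & $1-\alpha=O(\log H/H)$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Discussion.} At any fixed risk-averse level, the worst-case running time is exponential in the horizon. So risk aversion can slow policy improvement even with exact values and full state coverage. These are worst-case statements with small constants, and we do not claim that they explain the experiments of \citet{luo2026}. Our examples have deterministic rewards. The density assumption in that paper is needed only for its CVaR critic.

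\section{Conclusion and Future Work}
For every law-invariant coherent risk measure other than the mean, dropping the transition perturbation can turn a polynomial running time into an exponential one. The complexity exponent of the surrogate gradient is set by the squared Hellinger radius of the risk envelope times the horizon. Clipping the logits avoids the slowdown.

\textbf{Limitations and future work.} The constants in Theorem~\ref{thm:hellinger} do not match. Theorem~\ref{thm:perturbed} is restricted to renewal problems, and we do not claim that the perturbed gradient is faster on every MDP. All results assume exact values. A finite-sample analysis of the clipped update with learned expectile and CVaR critics is left for future work.

\appendix
\section{Derivations and Proofs}
\subsection{Proofs of Lemma~\ref{lem:mono} and Lemma~\ref{lem:local}}
\label{app:lemmas}
\begin{proof}[Proof of Lemma~\ref{lem:mono}]
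Let $\delta_a=\theta_{t+1}(s,a)-\theta_t(s,a)$. Since $\sum_a\pi_t(a|s)A_t(s,a)=0$,
\begin{equation}\label{eq:gain}
I_t(s)=\frac{\sum_a\pi_t(a|s)(e^{\delta_a}-1)A_t(s,a)}{\sum_a\pi_t(a|s)e^{\delta_a}},
\end{equation}
and every term in the numerator is nonnegative. Monotonicity of $\rho$ gives $\mathcal T^{\pi_{t+1}}Q_t\ge Q_t$, and iterating gives $Q_{t+1}\ge Q_t$. Hence $V_{t+1}(s)\ge\sum_a\pi_{t+1}(a|s)Q_t(s,a)=V_t(s)+I_t(s)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
We drop $s$ from the notation.

\textbf{Natural update.} We have $\log\pi_{t+1}(a)-\log\pi_t(a)=\eta_tA_t(a)-\log Z_t$ for a normalizer $Z_t$. Averaging over $a\sim\pi_{t+1}$ makes the left side a relative entropy, so $\log Z_t\le\eta_tI_t$. Summing over $t$ and using Lemma~\ref{lem:mono} gives $\sum_{t<T}\eta_tA_t(a)\le\log|\cA|+1$, which implies (a). For (b), $\theta_t(a)-\theta_t(a')=\ell_t$.

\textbf{Plain update.} Let $z_t=\theta_t(a)-\theta_t(a')$ and $b_t=Q_t(a)-Q_t(a')\in[-1,1]$. Let $p_t=\pi_t(a)=\sigma(z_t)$, where $\sigma(z)=1/(1+e^{-z})$. Then
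\begin{equation}\label{eq:z}
A_t(a)=(1-p_t)b_t,\qquad \delta_t:=z_{t+1}-z_t=2\eta_tp_t(1-p_t)b_t .
\end{equation}

(a) We have $|\delta_t|\le\min\{1/2,2e^{-|z_t|}\}$, and $e^x\le1+3x/2$ on $[0,1/2]$. Hence $e^{|z_{t+1}|}\le e^{|z_t|}+3$, and $|z_t|\le L:=\log(4T)$ for $t\le T$.

Let $\Psi(z)=z-e^{-z}$, so that $\Psi'(z_t)=1/p_t$ and $\Psi''(z)=-e^{-z}$. Note that $e^{-z_t}=(1-p_t)/p_t$ and $b_t\delta_t\ge0$. By Taylor's theorem and $|\delta_t|\le1/2$,
\[
\Psi(z_{t+1})-\Psi(z_t)\ge\frac{\delta_t}{p_t}-e^{-z_t}\delta_t^2
=2\eta_tA_t(a)-2\eta_t(1-p_t)^2b_t\delta_t\ge2\eta_tA_t(a)-2b_t\delta_t .
\]
By Lemma~\ref{lem:mono}, $b_t$ is a difference of two nondecreasing sequences in $[0,1]$, so its total variation is at most $2$. Summation by parts gives $\sum_{t<T}b_t\delta_t\le3L$. Therefore $\sum_{t<T}\eta_tA_t(a)\le(L+1)/2+3L\le4L$.

(b) Let
\begin{equation}\label{eq:F}
F(z)=2\sinh z+2z,\qquad\text{so that}\qquad F'(z)=\frac1{\sigma(z)(1-\sigma(z))}.
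\end{equation}
Let $\hat F(z)=F(z)$ for $z\ge0$ and $\hat F(z)=4z$ for $z<0$. This function is convex and has the sign of $z$. If $z_i\ge0$, convexity and Eq.~\ref{eq:z} give $\hat F(z_{i+1})\ge\hat F(z_i)+2\eta_ib_i$. By induction, $\hat F(z_i)\ge2\ell_i\ge0$ for all $i\le t$. Hence $z_t\ge0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:perturbed}}
Fix $t$ and consider the risk-neutral MDP with the perturbed transitions. In it, $\pi_t$ has values $V_t$ and $Q_t$, because the perturbation is optimal for $\pi_t$. The value of $\pi^*$ in it is at least $V^*$, by Eq.~\ref{eq:dual} and monotonicity of the Bellman operator. Advantages vanish at passive states. The performance difference identity~\citep{kakade2002} therefore gives
\begin{equation}\label{eq:pdl}
0\le e_t(s_0)\le\sum_jD_t^{\pi^*}(j)\,A_t(j,\pi^*(j)),
\end{equation}
where $j$ ranges over the decision states.

A perturbation creates no new transitions, so the perturbed MDP is still a renewal problem. Say that a cycle starts at time $0$ and after each decision that leads to $s_0$. A cycle contains at most one decision, and the path up to that decision does not depend on the policy. Let $\omega_t(j)$ be the discounted probability that the first decision state reached from $s_0$ is $j$. Let $c_t^\pi$ be the expected discounted number of cycles. By the Markov property,
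\begin{equation}\label{eq:product}
D_t^\pi(j)=c_t^\pi\,\omega_t(j),\qquad 1\le c_t^\pi\le H .
\end{equation}
The same factorization holds for the nominal transitions, with an $\omega$ that depends neither on $t$ nor on the rewards.

By Eq.~\ref{eq:pdl} and Eq.~\ref{eq:product}, the sum $X_t=\sum_j\omega_t(j)A_t(j,\pi^*(j))$ is nonnegative, and
\[
e_t(s_0)\le HX_t\le Hc_t^{\pi_t}X_t=H^2\sum_j\eta_t(j)A_t(j,\pi^*(j)).
\]
Sum over $t<T$ and apply Lemma~\ref{lem:local}(a) at each $j$. Since $e_t$ is nonincreasing, $Te_T(s_0)\le4NH^2\log(4T)$. \qed

\subsection{Building Blocks for the Lower Bounds}
\textbf{Stopping problems.} In all our examples, a decision state $j$ has the actions \emph{stop} and \emph{go}, and a \emph{gap} $\Delta(j)\in(0,1]$. Stopping pays $1-\Delta(j)$ and leads to an absorbing state that pays the same forever. Unless stated otherwise, all other rewards are $1$. We work with the deficits $w_t=1-V_t$ and $g_t(j)=1-Q_t(j,\mathrm{go})$, and write $p_t(j)=\pi_t(\mathrm{go}|j)$. Then
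\begin{equation}\label{eq:deficit}
w_t(j)=(1-p_t(j))\Delta(j)+p_t(j)g_t(j)>0,\qquad g_t(j)=\gamma\bar\rho\big(w_t(\tilde s')\big).
\end{equation}
The lead of \emph{stop} at $j$ is $\sum_{i<t}\eta_i(j)(g_i(j)-\Delta(j))$.

\textbf{Tests.} Suppose $h>0$, and choose $\xi\in\cU$ with $\E\sqrt\xi<1-h/2$. Conditional expectations of $\xi$ given finite partitions approximate $\xi$ in $L^1$, and $|\E\sqrt{\xi'}-\E\sqrt\xi|\le(\E|\xi'-\xi|)^{1/2}$. So there is a finite partition $(\Omega_y)_{y\in\cY}$ for which $P_0(y)=\Pr[\Omega_y]$ and $P_1(y)=\E[\xi\mathbb I_{\Omega_y}]$ satisfy
\begin{equation}\label{eq:bhatt}
\sum_{y\in\cY}\sqrt{P_0(y)P_1(y)}\le1-h/2\le e^{-h/2}.
\end{equation}
The alphabet $\cY$ depends only on $\rho$. If $\tilde y\sim P_0$, then law invariance and Eq.~\ref{eq:dual} give $\bar\rho(f(\tilde y))\ge\max\{\E_{P_0}f,\E_{P_1}f\}$ for every function $f$.

Now suppose that, from some state-action pair, each of the next $m$ transitions pays $1$ and draws a fresh symbol from $P_0$. Suppose the intermediate states are passive, and the final state $J(y)$ is determined by the word $y\in\cY^m$. For $\beta\in\{0,1\}^m$, let $P_\beta=P_{\beta_1}\otimes\dots\otimes P_{\beta_m}$. Applying the last inequality $m$ times shows that
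\begin{equation}\label{eq:test}
\text{the deficit of that pair is at least}\quad\gamma^m\sum_yP_\beta(y)\,w_t(J(y))\qquad\text{for every }\beta .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:separation}}
\label{app:separation}
\textbf{First}, we construct the problem. Set
\[
M=\lceil H\rceil^2,\quad N=\lceil H\rceil^3,\quad m=\Big\lceil\frac{8\log(NH)}h\Big\rceil,\quad \lambda=(m+2)\log\frac1\gamma,\quad n=\Big\lfloor\frac1{12\lambda}\Big\rfloor .
\]
As $H\to\infty$, $\lambda\sim32\log H/(hH)$. So for large $H$ we have $\lambda\le1/20$, $n+1\le H$ and $2^{n-1}\ge\exp(c_0hH/\log H)$.

By Hoeffding's inequality, a Hamming ball of radius $m/4$ contains at most a fraction $e^{-m/8}\le1/N$ of $\{0,1\}^m$. The greedy Gilbert--Varshamov construction therefore gives words $\beta^1,\dots,\beta^N$ at pairwise distance at least $m/4$. Let $J(y)$ be an index $j$ that maximizes $P_{\beta^j}(y)$. By Eq.~\ref{eq:bhatt},
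\[
P_{\beta^j}[J\ne j]\le\sum_{i\ne j}\sum_y\sqrt{P_{\beta^i}(y)P_{\beta^j}(y)}\le Ne^{-hm/8}\le1-\gamma .
\]

From $s_0$, the MDP draws a word $y\in\cY^m$ along a tree of passive states and arrives at the decision state $J(y)\in\{1,\dots,N\}$. There, \emph{go} returns to $s_0$. This is a renewal problem with $O(|\cY|^m+N)=H^{O_\rho(1)}$ states. Each decision state independently receives a uniformly random \emph{level} in $\{0,\dots,n\}$, and a state of level $k$ has gap $\Delta_k=e^{-6\lambda k}$. The levels affect only the rewards. Always choosing \emph{go} earns $1$ at every step, so $V^*(s_0)=1$.

All decision states share the same $g_t=\gamma w_t(s_0)$. By Eq.~\ref{eq:test}, $g_t\ge\gamma^{m+2}w_t(j)=e^{-\lambda}w_t(j)>0$ for every $j$. By Eq.~\ref{eq:deficit} and the AM--GM inequality, $w_t(j)\ge\Delta(j)^{1-p}g_t^{\,p}$ with $p=p_t(j)$. Together these give $g_t\ge e^{-\lambda/(1-p)}\Delta(j)$. Hence
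\begin{equation}\label{eq:star}
p_t(j)\le2/3\quad\Longrightarrow\quad g_t\ge e^{-3\lambda}\Delta(j).
\end{equation}

\textbf{Second}, we divide time into phases, using only the weights. Let $\tau_t(j)=\sum_{i<t}\eta_i(j)$ and $t_0=0$. For $k=0,\dots,n$, the \emph{target} of $j$ in phase $k$ is $1/2$ if $k=0$, and $2\tau_{t_k}(j)$ if $k\ge1$. Let $t_{k+1}$ be the first $t\ge t_k$ at which fewer than $M$ decision states have $\tau_t(j)$ strictly below their target. If there is no such $t$, set $t_{k+1}=\dots=t_{n+1}=\infty$. Phase $k$ is the interval $[t_k,t_{k+1})$.

If $t_{n+1}<\infty$, then fewer than $(n+1)M\le N$ states miss a target. Some state therefore meets all its targets and has $\tau_{t_{n+1}}(j)\ge2^{n-1}$. So in all cases
\begin{equation}\label{eq:long}
t_{n+1}\ge2^{n-1}/\bar\eta .
\end{equation}

Since $\tau_t(j)$ is nondecreasing in $t$, each nonempty phase $k$ has a set $S_k$ of $M$ states that stay below their targets throughout the phase. These sets can be chosen independently of the levels. In case 1) of obliviousness this is immediate. In case 2), take for $S_0$ the $M$ states with the smallest $d$. For $k\ge1$, the set of states below target is either empty or the support of $d$, so take for $S_k$ the first $M$ states of that support.

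The probability that $S_k$ contains no state of level $k$ is at most $e^{-M/(n+1)}\le e^{-H}$. So with probability at least $1-He^{-H}$, every nonempty phase $k$ has a state $j_k\in S_k$ of level $k$. We work on this event.

\textbf{Third}, we show by induction on $t$ that
\begin{equation}\label{eq:phase}
g_t\ge e^{-3\lambda}\Delta_k\qquad\text{for every $t$ in phase $k$.}
\end{equation}
By Eq.~\ref{eq:star}, it suffices to show $p_t(j_k)\le2/3$. If $k=0$, the two logits at $j_0$ differ by at most $\tau_t(j_0)<1/2$ under either update, and $\sigma(1/2)<2/3$.

Let $k\ge1$. By the induction hypothesis,
\[
g_i\ge e^{-3\lambda}\Delta_{k-1}\ge(1+3\lambda)\Delta_k\quad\text{for }i<t_k,\qquad
g_i\ge(1-3\lambda)\Delta_k\quad\text{for }t_k\le i<t .
\]
So the lead of \emph{stop} at $j_k$ is nonnegative up to time $t_k$. At any time $i\in[t_k,t]$ it is at least
\[
3\lambda\Delta_k\big(2\tau_{t_k}(j_k)-\tau_i(j_k)\big)\ge0,
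\]
because $j_k$ is below its target. Lemma~\ref{lem:local}(b) gives $p_t(j_k)\le1/2$, which proves Eq.~\ref{eq:phase}.

For all $t<t_{n+1}$ we conclude that $V^*(s_0)-V_t(s_0)\ge g_t\ge e^{-3\lambda-6\lambda n}\ge e^{-0.65}>1/2$. Together with Eq.~\ref{eq:long}, this proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:hellinger}}
\label{app:hellinger}
We prove (a) in Part 1 and (b) in Part 2. Statement (a) gives $\nu\le2q=4+48hH$, and (b) gives $\nu\ge c_0hH$ when $\gamma\ge1/2$.

To see that $\nu\ge1$, take one decision state with gap $3\epsilon$, where \emph{go} leads to an absorbing state that pays $1$. Its logits differ by at most $3\epsilon t$ at time $t$. So its error $3\epsilon(1-p_t)$ exceeds $\epsilon$ as long as $3\epsilon t<\log2$. This also settles $\gamma<1/2$, where $c_0hH<1$.

\subsubsection{Part 1}
\begin{lemma}\label{lem:moment}
If $0\le\tilde y\le C$ and $q\ge2$, then $\bar\rho(\tilde y)^q\le\E[\tilde y^q]+12hC^q$.
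\end{lemma}
\begin{proof}
By homogeneity, take $C=1$. Fix $\xi\in\cU$, and let $\tilde z=\tilde y^{q/2}$ and $\mu=\E[\xi\tilde z]\in[0,1]$. Jensen's inequality gives $(\E[\xi\tilde y])^q\le\mu^2$. Since $\E[(\xi-1)(\tilde z-\mu)]=\mu-\E\tilde z$,
\[
\mu^2-\E[\tilde z^2]=\E\big[2\mu(\xi-1)(\tilde z-\mu)-(\tilde z-\mu)^2\big]\le\E\Big[\max_{0\le u\le1}\big(2|\xi-1|u-u^2\big)\Big].
\]
Where $\xi\le2$, the maximum equals $(\xi-1)^2=(\sqrt\xi+1)^2(\sqrt\xi-1)^2\le6(\sqrt\xi-1)^2$. Where $\xi>2$, it equals $2\xi-3=6(\sqrt\xi-1)^2-(2\sqrt\xi-3)^2$. So the right side is at most $6\E[(\sqrt\xi-1)^2]\le12h$.
\end{proof}

Fix $s$ and let $a^*=\pi^*(s)$. Let $\tilde s'$ have the nominal law at $(s,a^*)$, which does not depend on $t$. Put $x_t(s)=Q^*(s,a^*)-Q_t(s,a^*)$. By Eq.~\ref{eq:dual},
\begin{equation}\label{eq:x}
0\le x_t(s)\le\gamma\bar\rho\big(e_t(\tilde s')\big),\qquad A_t(s,a^*)=e_t(s)-x_t(s).
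\end{equation}
For any $q\ge1$, convexity gives $e_t(s)^q-x_t(s)^q\le q\,e_t(s)^{q-1}A_t(s,a^*)$. The coefficients $q\,e_t(s)^{q-1}$ lie in $[0,q]$ and are nonincreasing in $t$, by Lemma~\ref{lem:mono}. The partial sums of $A_t(s,a^*)$ up to time $T$ are at most $R_T$, by Lemma~\ref{lem:local}(a). Summation by parts, as in the classical Tomi\'c--Weyl inequality, yields
\begin{equation}\label{eq:power}
\sum_{t<T}e_t(s)^q\le qR_T+\gamma^q\sum_{t<T}\bar\rho\big(e_t(\tilde s')\big)^q .
\end{equation}

Now take $q=2+24hH$, and let $U_T=\max_s\sum_{t<T}e_t(s)^q$ and $W_T=\sum_{t<T}E_t^q$. Lemma~\ref{lem:moment} with $C=E_t$ turns Eq.~\ref{eq:power} into
\[
U_T\le qR_T+\gamma^q(U_T+12hW_T).
\]
We have $1-\gamma^q\ge1/H$ and $\gamma^{-q}-1\ge q/H\ge24h$. So $U_T\le qHR_T+W_T/2$. By monotonicity, $U_T\ge TE_{T-1}^q$.

Fix $T$ and let $Y_t=qHR_T+W_t/2$ for $0\le t\le T$. Since $R_t\le R_T$, we have shown that $tE_{t-1}^q\le Y_t$ for $1\le t\le T$. Hence $Y_t-Y_{t-1}=E_{t-1}^q/2\le Y_t/(2t)$, and
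\[
Y_T\le Y_0\prod_{t=1}^T\Big(1-\frac1{2t}\Big)^{-1}\le2Y_0\prod_{t=2}^T\Big(1-\frac1t\Big)^{-1/2}=2qHR_T\sqrt T .
\]
Thus $E_T^q\le Y_T/T\le2qHR_T/\sqrt T$, which is (a).

\subsubsection{Part 2}
Let $m=\lceil3/h\rceil\le4/h$ and $\lambda=4m\log(1/\gamma)$. Since $\gamma\ge1/2$, we have $\lambda\le32/(hH)$. Let $n=\lceil\log(1/\epsilon)/\lambda\rceil$ and $\Delta(j)=e^{-\lambda j}$. The decision states are $0,\dots,n$. State $n+1$ is absorbing and pays $1-\Delta(n+1)$.

Choosing \emph{go} at $j$ draws a word $y\in\cY^m$ in $m$ transitions. The process then arrives at $\max\{j-1,0\}$ if $P_1^{\otimes m}(y)\ge P_0^{\otimes m}(y)$, and at $j+1$ otherwise. There are $O_\rho(H\log(1/\epsilon))$ states in total. Always choosing \emph{go} shows that
\begin{equation}\label{eq:opt}
V^*(0)\ge1-\Delta(n+1)>1-\epsilon .
\end{equation}
By Eq.~\ref{eq:bhatt}, $\sum_y\min\{P_0^{\otimes m}(y),P_1^{\otimes m}(y)\}\le e^{-hm/2}\le1/4$. So the probability of moving left is some $l_0\le1/4$ under $P_0^{\otimes m}$, and some $l_1\ge3/4$ under $P_1^{\otimes m}$.

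\begin{lemma}\label{lem:front}
Let $0\le f\le n$, and suppose $p_t(j)\le1/2$ for $f\le j\le n$. Then $w_t(0)\ge e^{-\lambda(2f+2)}$, and
\[
g_t(j)\ge(1-4\lambda)\Delta(j)\quad\text{for }f\le j\le n,\qquad
g_t(j)\ge(1+\lambda/5)\Delta(j)\quad\text{for }f+4\le j\le n .
\]
\end{lemma}
\begin{proof}
Drop $t$. Let $u(j)=\lambda^{-1}\log w(j)$ and $v(j)=\lambda^{-1}\log g(j)$, with $u(-1):=u(0)$. Note that $u(n+1)=-(n+1)$ and $\gamma^m=e^{-\lambda/4}$. By Eq.~\ref{eq:deficit}, Eq.~\ref{eq:test} and concavity of the logarithm, for $0\le j\le n$,
\begin{align}
u(j)&\ge-(1-p(j))\,j+p(j)v(j),\label{eq:u}\\
v(j)&\ge-\tfrac14+l\,u(j-1)+(1-l)\,u(j+1),\qquad l\in\{l_0,l_1\}.\label{eq:v}
\end{align}

We claim that $u(j)\ge\phi(j):=-2-f-|j-f|$ on $\{0,\dots,n+1\}$. Suppose instead that $u-\phi$ has a negative minimum $-x$, attained at $j$. Then $j\le n$. The bound $u\ge\phi-x$ also holds at $-1$, because $\phi(-1)<\phi(0)$.
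\begin{itemize}
\item If $j<f$, then $\phi(j\pm1)=\phi(j)\pm1$. Eq.~\ref{eq:v} with $l_0$ gives $v(j)\ge\phi(j)-x+1/4$. Also $-j\ge\phi(j)$. So Eq.~\ref{eq:u} gives $u(j)>\phi(j)-x$.
\item If $j\ge f$, then $-j=\phi(j)+2$, and Eq.~\ref{eq:v} gives $v(j)\ge\phi(j)-x-5/4$. Since $p(j)\le1/2$, Eq.~\ref{eq:u} gives $u(j)-\phi(j)\ge1-(x+5/4)/2>-x$.
\end{itemize}
Both cases contradict the choice of $j$, so the claim holds. It gives $u(0)\ge-2f-2$. With Eq.~\ref{eq:v} it also gives $v(j)\ge-j-4$ for $j\ge f$. These imply the first two assertions.

For the third, let $\hat u(j)=u(j)+j$. For $1\le j\le n$, Eq.~\ref{eq:v} with $l_1$ and Eq.~\ref{eq:u} give
\[
v(j)+j\ge\tfrac14+\min\{\hat u(j-1),\hat u(j+1)\},\qquad \hat u(j)\ge p(j)\big(v(j)+j\big).
\]
Also $\hat u(n+1)=0$. So if $i\ge f$, $x\ge1/4$ and $\hat u(j)\ge-x$ for all $j\ge i$, then $\hat u(j)\ge-(x-1/4)/2$ for all $j\ge i+1$. Start from $x=2$ at $i=f$. Three applications give $7/8$, $5/16$ and $1/32$. Thus $v(j)+j\ge1/4-1/32\ge1/5$ for $j\ge f+4$.
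\end{proof}

Let $\Lambda=21/20$. We show by induction on $k$, for $4k\le n$, that
\begin{equation}\label{eq:delay}
\sum_{i<t}\big(g_i(j)-\Delta(j)\big)\ge0\qquad\text{for all }t<\Lambda^k\text{ and }4k\le j\le n .
\end{equation}
The weights are constant in time. So by Lemma~\ref{lem:local}(b), Eq.~\ref{eq:delay} implies $p_t(j)\le1/2$ for the same $t$ and $j$.

For $k=0$ only $t=0$ occurs. To pass from $k$ to $k+1$, use a second induction on $t<\Lambda^{k+1}$, and let $j\ge4k+4$. Terms with $i<\Lambda^k$ are at least $\lambda\Delta(j)/5$, by Lemma~\ref{lem:front} with $f=4k$. Terms with $\Lambda^k\le i<t$ are at least $-4\lambda\Delta(j)$, by the second induction hypothesis and Lemma~\ref{lem:front} with $f=4k+4$. If there are terms of the second kind, there are fewer than $\Lambda^k/20$ of them, and at least $\Lambda^k$ of the first kind. So the sum is nonnegative.

Finally, let $k$ be the largest integer with $\lambda(8k+2)\le\log(1/(2\epsilon))$. Then $4k\le n$ and
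\[
\Lambda^k>\Lambda^{-5/4}(2\epsilon)^{-\log\Lambda/(8\lambda)}>\tfrac12(2\epsilon)^{-c_0hH},
\]
because $\log\Lambda/256>c_0$. If $k\ge0$, then Eq.~\ref{eq:delay} and Lemma~\ref{lem:front} give $w_t(0)\ge2\epsilon$ for all $t<\Lambda^k$. If $k<0$, then (b) concerns only $t=0$, where $w_0(0)\ge1/2\ge2\epsilon$. In both cases Eq.~\ref{eq:opt} gives $e_t(0)>\epsilon$. \qed

\subsection{Proof of Theorem~\ref{thm:threshold}}
\label{app:threshold}
\textbf{First}, suppose $\gamma\kappa\le1$. For $q\ge1$ and $\tilde y\ge0$, Jensen's inequality gives $\bar\rho(\tilde y)^q\le\kappa\E[\tilde y^q]$. Eq.~\ref{eq:power} then gives $U_T\le qR_T+\gamma^q\kappa U_T$, so
\[
TE_T^q\le\frac{qR_T}{1-\gamma^q\kappa}\qquad\text{whenever }\gamma^q\kappa<1 .
\]
This applies to every $q>1$, so $\nu=1$. If $\gamma\kappa<1$, it also applies to $q=1$.

\textbf{Second}, we bound the probability of stopping at a state with gap $\Delta$ and weight $\eta_0$. Let $\delta\in(0,1)$ satisfy $e^\Delta\le1+\delta$, and let $G_t=\sum_{i<t}g_i$. We claim that
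\begin{equation}\label{eq:chi}
1-p_t\ge\chi\big(G_t-(1+\delta)\Delta t\big)
\end{equation}
for an increasing function $\chi:\mathbb R\to(0,1)$ with $\chi(x)+\chi(-x)=1$. For the natural update, take $\chi(x)=\sigma(\eta_0x)$.

For the plain update, take $\chi(x)=\sigma(F^{-1}(2\eta_0x))$, with the odd function $F$ of Eq.~\ref{eq:F}. Use Eq.~\ref{eq:z} with $a=\mathrm{stop}$, so that $b_t=g_t-\Delta$ is nonincreasing. While $b_t\ge0$ we have $z_{t+1}\ge z_t\ge0$, and convexity gives $F(z_{t+1})-F(z_t)\ge2\eta_0b_t$. When $b_t<0$ we have $|z_{t+1}-z_t|\le\Delta$. Since $|(\log F')'|\le1$, this gives $F(z_{t+1})-F(z_t)\ge2\eta_0e^\Delta b_t$. In both cases the increment is at least $2\eta_0(g_t-(1+\delta)\Delta)$, and summing proves Eq.~\ref{eq:chi}.

\textbf{Third}, suppose $\gamma\kappa>1$. Choose $\kappa'>1/\gamma$, $\xi\in\cU$ and an integer $N$ with $\Pr[\xi>\kappa']\ge1/N$. Let $\tilde\imath$ be uniform on $N$ points. By law invariance, any one of its values may be placed inside the event $\{\xi>\kappa'\}$. Hence
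\begin{equation}\label{eq:spike}
\bar\rho\big(f(\tilde\imath)\big)\ge\frac{\kappa'}N\max_if(i)\qquad\text{for all }f\ge0 .
\end{equation}
Choose $\delta\in(0,1)$ and an integer $L>\max\{2,\gamma\kappa'\}$ such that
\[
b:=\Big(\frac{\gamma\kappa'(1-2/L)}{1+\delta}\Big)^{1/N}>1 .
\]
Note that $b<L$. Let $a_j=a_0b^j$, with $a_0>0$ chosen below.

Take decision states $1,\dots,n$. For $j\le N$, the gap is $1$ and \emph{go} leads to an absorbing state that pays $1$. For $j>N$, \emph{go} leads to a uniform state in $\{j-N,\dots,j-1\}$, and
\[
\Delta(j)=\frac{2\gamma\kappa'a_{j-N}}{(1+\delta)L^j}.
\]
Then $V^*(j)=1$ for all $j$. We claim that
\begin{equation}\label{eq:area}
\sum_{L^{j-1}\le t<L^j}w_t(j)\ge a_j\qquad\text{for all }j .
\end{equation}
For $j\le N$ the left side is positive and does not depend on $a_0$ or $n$. Fix $a_0$, independently of $n$, so small that Eq.~\ref{eq:area} holds for $j\le N$ and $e^{\Delta(j)}\le1+\delta$ for all $j>N$.

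Let $j>N$, and assume Eq.~\ref{eq:area} for smaller indices. The time windows of $j-N,\dots,j-1$ are disjoint. So by Eq.~\ref{eq:spike}, for $t\ge L^{j-1}$,
\[
G_t(j)\ge\frac{\gamma\kappa'}N\sum_{i=1}^Na_{j-i}\ge\gamma\kappa'a_{j-N}=(1+\delta)\Delta(j)L^j/2 .
\]
By Eq.~\ref{eq:chi}, $1-p_t(j)\ge\chi_t:=\chi\big((1+\delta)\Delta(j)(L^j/2-t)\big)$ for these $t$. Pairing $t$ with $L^j-t$ shows that $\sum_{0\le t<L^j}\chi_t\ge L^j/2$. So the left side of Eq.~\ref{eq:area} is at least $\Delta(j)(L^j/2-L^{j-1})=b^Na_{j-N}=a_j$, which completes the induction.

Since $w_t(n)$ is nonincreasing in $t$, the error at time $L^{n-1}$ is at least $a_0(b/L)^n$. Letting $n\to\infty$ gives $\nu\ge\log L/\log(L/b)>1$. \qed

\subsection{Proof of Proposition~\ref{prop:clip}}
\label{app:clip}
Let $K=|\cA|$ and $W=e^{2B}=42K^2H/\epsilon$. Fix $s$ and $t$, and drop them from the notation. The change $\delta_a$ of each logit satisfies $\delta_aA(a)\ge0$ and $|\delta_a|\le1$. So Lemma~\ref{lem:mono} applies, and Eq.~\ref{eq:gain} gives $I\ge e^{-2}\sum_a\pi(a)\delta_aA(a)$. In particular, $I\ge e^{-2}\underline\eta\,(\pi(a)A(a))^2$ for every action $a$ whose update is not clipped.

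Let $G=\max_aA(a)$, attained at $a^+$, and suppose $G\ge\epsilon/(2H)$. We show that some unclipped action has $\pi(a)|A(a)|\ge G/(KW)$. If $a^+$ is not clipped, it qualifies, because every probability is at least $1/(KW)$.

Otherwise $\theta(a^+)>B-1$, so $\pi(a^+)\ge1/(eK)$. The advantages average to zero, so some $a^-$ has $A(a^-)<0$ and
\[
\pi(a^-)|A(a^-)|\ge\frac G{eK^2}\ge\frac\epsilon{2eK^2H}>\frac{e^2}W .
\]
If $a^-$ were clipped, then $\theta(a^-)<1-B$, and $\pi(a^-)\le e^{\theta(a^-)-\theta(a^+)}<e^2/W$. This is a contradiction, so $a^-$ qualifies.

Let $c=\underline\eta\epsilon/(2e^2HK^2W^2)<1$. We have shown that $I\ge cG$ if $G\ge\epsilon/(2H)$. Hence $I\ge c(G-\epsilon/(2H))$ always. By Eq.~\ref{eq:x}, $G\ge e_t(s)-\gamma E_t$. Lemma~\ref{lem:mono} now gives
\[
e_{t+1}(s)\le(1-c)e_t(s)+c\gamma E_t+\frac{c\epsilon}{2H},
\qquad\text{so}\qquad
E_{t+1}\le\Big(1-\frac cH\Big)E_t+\frac cH\cdot\frac\epsilon2 .
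\]
Thus $E_t\le e^{-ct/H}+\epsilon/2$, which is at most $\epsilon$ once $t\ge(H/c)\log(2/\epsilon)$. \qed

\end{document}
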